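# Time Reversal and the Limits of Partial Identifiability for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the minimal-change model of Kong et al. (2022), labels transfer across domains through a high-level invariant version of the $n_s$ changing latent variables. Its identifiability is derived from a rank condition that needs $2n_s+1$ domains. We determine, in every dimension, exactly how identifiability fails under a weaker condition that $n_s+2$ domains can meet. Every ambiguity is a product of rotations of Gaussian components and time reversals of Markov chains assembled from seven elementary cells, and every such time reversal occurs. Rotations leave the alignment of the domains intact, whereas a time reversal that mixes components always destroys it. Two lower bounds follow. With rank $2n_s-1$ instead of $2n_s$, two models can agree on all source data and disagree almost surely on the target label. Moreover, the original condition can hold on every set of $c\log n_s$ components while no component is identifiable.

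## 1. Introduction

Multi-source domain adaptation predicts labels in an unlabeled target domain from several labeled sources. Kong et al. (2022) model the shift by a monotone transformation of each of a few changing components. Undoing these transformations aligns the domains. Their Theorem 1 recovers the components, and hence the alignment, if $2n_s$ derivative vectors are linearly independent.

Prediction needs only the alignment, so one may hope that much less suffices. Their own simulation suggests this. Its changing components are isotropic Gaussians, which violate the rank condition for any number of domains, but rotating them does not change the alignment. We ask which ambiguities appear when the condition is relaxed, and which of them harm adaptation.

(1) Under a curvature condition that needs only $n_s+2$ domains, we classify all smooth maps between true and estimated changing components. The classification is global and has a converse. (2) We show that an estimate aligns the domains correctly if and only if the only components it mixes are Gaussian. (3) We use the classification to show that the original condition can neither be lowered by one nor be checked on small subsets.

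## 2. Related Work

The rank condition comes from nonlinear ICA with auxiliary variables (Hyvärinen et al., 2019; Khemakhem et al., 2020). Li et al. (2023) recover the changing subspace, but not its components, from $n_s+1$ domains; Step 1 of our proof is their argument. Ng et al. (2026) treat more general latent graphs. These works give sufficient conditions and do not describe the exceptions.

In linear ICA the exceptions are Gaussian, by the Darmois–Skitovich theorem. Nonlinear planar maps that preserve independence go back to Lukacs (1955), Matsumoto and Yor (2001), and Koudou and Vallois (2012). Sasada and Uozumi (2022) unified them through Yang–Baxter maps, and Kołodziejek et al. (2025) completed the characterization of their laws. Gyotoku (2026) connected the planar problem to web geometry, and Gyotoku et al. (2026) study multivariate examples on trees. In our problem the map is unknown, the dimension is arbitrary, and the answer is not generated by planar maps.

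Sabot (2011) discovered that time reversal preserves independence for Dirichlet transition probabilities, and Orenshtein and Sabot (2020) extended this to hypergeometric environments. The converse part of Theorem 1 extends their lemmas. The main new statement is that time reversal is forced. Its proof starts from the theory of double translation hypersurfaces of Lie, Darboux and Wirtinger (see Pereira and Pirio, 2015) and uses a Wiener–Hopf argument.

## 3. High-level Invariance and Time Reversal

**Generating process.** For domains $u\in\{0,\dots,m\}$, the model is
$$z_c\sim p_{z_c},\quad \tilde z_s\sim p_{\tilde z_s},\quad z_s=f_u(\tilde z_s),\quad x=g(z_c,z_s),\quad y\sim p_{y|z_c,\tilde z_s}.$$
The content $z_c\in\mathbb R^{n_c}$ and the changing part $z_s\in\mathbb R^{n_s}$ range over products of open intervals. The map $g$ is a $C^\infty$ diffeomorphism onto the data manifold. Each $f_u$ is a component-wise increasing diffeomorphism.

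A *fit* is a second such model, marked with hats, with the same dimensions and the same $p_{x|u}$ for all $u$. It *aligns correctly* if its high-level invariant $\hat f_u^{-1}(\hat z_s)$ is an invertible function of $\tilde z_s$ that does not depend on $u$.

**Networks.** A *network* is a finite, strongly connected directed multigraph whose arrows are partitioned into cells from Table 1. Its states are *gates* and *hubs*, and the states within one cell are distinct. Each gate is an input ($e,e'$) of exactly one cell and an output ($f,f'$) of exactly one cell. Hubs ($A,B$) may lie in any number of cells.

| Cell | Arrows | Forward rates $M$ | Backward rates $\hat M$ | Law in (2) |
|---|---|---|---|---|
| split | $ef,\ ef'$ | $\frac t{1+t},\frac1{1+t}$ | $1,1$ | beta prime |
| merge | $ef,\ e'f$ | $1,1$ | $\frac s{1+s},\frac1{1+s}$ | beta prime |
| exit | $Af$ | $t$ | $1$ | gamma |
| entry | $eA$ | $1$ | $s$ | gamma |
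| link | $AB,\ BA$ | $t,\frac\kappa t$ | $\frac\kappa s,s$ | generalized inverse Gaussian |
| passage | $ef,\ eA,\ Af$ | $\frac t{1+t},\frac1{1+t},\kappa t$ | $\frac s{1+s},\kappa s,\frac1{1+s}$ | Kummer |
| crossing | $ef,\ ef',\ e'f,\ e'f'$ | $\frac t{t+1},\frac1{t+1},\frac t{t+\kappa},\frac\kappa{t+\kappa}$ | $\frac s{s+1},\frac s{s+\kappa},\frac1{s+1},\frac\kappa{s+\kappa}$ | generalized beta |

*Table 1. Here $xy$ denotes an arrow $x\to y$. Each cell has its own variables $t,s>0$ and its own constant $\kappa>0$, with $\kappa\ne1$ for crossings.*

The forward rates define a continuous-time Markov chain, with stationary law $\pi$. Its time reversal traverses $a:x\to y$ backwards at rate $\pi_xM_a/\pi_y$.

Reversal preserves the total rate out of each state, which is $1$ at gates. It also preserves the cell invariants
$$M_{AB}M_{BA}=\kappa,\qquad \frac{M_{eA}M_{Af}}{M_{ef}}=\kappa,\qquad \frac{M_{ef}M_{e'f'}}{M_{ef'}M_{e'f}}=\kappa. \tag{1}$$
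So the reversed rates equal $\hat M(s)$ for a unique $s=\rho(t)$. Reversing again inverts $\rho$. Thus the *time reversal* $\rho$ is an analytic diffeomorphism of $(0,\infty)^r$, where $r$ is the number of forward variables.

For a circulation $\alpha$ (a real flow on the arrows that is conserved at each state) and a hub $A$, put
$$F_\alpha=\sum_a\alpha_a\log M_a,\qquad R_A=\sum_{a\text{ leaving }A}M_a .$$
Define $\hat F_\alpha$ and $\hat R_A$ from $\hat M$, summing over arrows entering $A$ in the latter. Then $\hat F_\alpha\circ\rho=F_\alpha$ and $\hat R_A\circ\rho=R_A$. The *network laws* are the integrable product densities
$$p_{\alpha,\beta}(t)\propto\exp\Big(F_\alpha(t)-\sum_A\beta_AR_A(t)\Big)\prod_k t_k^{-1}, \tag{2}$$
and $\hat p_{\alpha,\beta}(s)$ is defined likewise. All positive $\alpha,\beta$ give integrable densities.

## 4. Identifiability of the High-level Invariant

### 4.1 Ambiguities of the Changing Components

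For each changing component let
$$\gamma_i(z_i)=\big(\log p_{z_i|u}(z_i)-\log p_{z_i|0}(z_i)\big)_{u=1}^m .$$
Assumption A3 of Kong et al. says that the $2n_s$ vectors $\gamma_i',\gamma_i''$ are linearly independent at every point. We weaken it as follows.

**Theorem 1.** *Suppose that the true model and a fit satisfy A1 and A2, and that the true model satisfies A3′.*

- *A1 (Smooth and positive density): all latent densities are $C^\infty$ and positive.*
- *A2 (Conditional independence): the latent components are independent given $u$.*
- *A3′ (Curvature): at every point, $\gamma_1',\dots,\gamma_{n_s}'$ are linearly independent and no $\gamma_i''$ lies in their span.*

*Then $\hat z_s=h(z_s)$ for a diffeomorphism $h$. After permuting and reparametrizing single components, $h$ is a Cartesian product of indecomposable blocks of three kinds:*

1. *the identity on one component;*
2. *an orthogonal affine map on at least two components, whose law in domain $u$ is $\mathcal N(\mu_u,\sigma_u^2I)$;*
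3. *the time reversal of a network on at least two components, whose law in every domain is a network law.*

*Conversely, for every network with $r$ forward variables there are a model with $r+2$ domains satisfying A1, A2 and A3′, and a fit with $h=\rho$.*

The proof is in Appendices A.1 and A.2. No genericity, analyticity or tail condition is assumed.

### 4.2 Identifiability of the Alignment

**Theorem 2.** *Under the assumptions of Theorem 1, a fit aligns correctly if and only if it has no block of the third kind.*

Call a component *exceptional* if, in some coordinate, its domain laws lie in one of the five families of Table 1 and their parameters affinely span that family.

**Corollary.** *Assume also that at most one true component is exceptional. Then every fit aligns correctly. A fit that matches $p_{x,y|u}$ in one source recovers the target law of $(z_s,y)$. If $n_c\le1$, it recovers the target law of $(x,y)$.*

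The proofs are in Appendix A.3. Gaussian components are never exceptional. Hence, for smooth mixing, the latent laws simulated by Kong et al. have an identifiable alignment from four domains in general position, although their components are never identifiable.

For $n_c\ge2$, Gaussian content can be rotated by an angle that depends on $z_s$, so we make no claim about it. Assumption A4 of Kong et al. is meant to exclude this, but it cannot hold. If $p_{z_c}(B)=\frac12$, then $(B\times S)\cup(B^c\times S^c)$ has probability $\frac12$ in every domain, for every $S$.

### 4.3 Limits on Weakening the Rank Condition

**Theorem 3.**

*(a) For every $n_s\ge2$ and every number of domains at least $2n_s$, there are two models satisfying A1, A2 and A3′ with the following properties. The vectors $\gamma_i',\gamma_i''$ have rank $2n_s-1$ everywhere. The models have the same $p_{x,y|u}$ in every source and the same $p_{x|u}$ in the single target. Their three-class labels are deterministic and differ almost surely in the target.*

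*(b) There is $c>0$ such that, for infinitely many $n_s$, some model with $n_s+2$ domains satisfies A1, A2 and A3′ and has the following properties. Every set of at most $c\log n_s$ changing components satisfies A3. Yet some fit recovers no changing component and does not align correctly.*

The proof is in Appendix A.4. In (a), every classifier has target error at least $\frac12$ in one of two noiseless models. In (b), no fit mixes only $c\log n_s$ or fewer components. The ambiguity therefore cannot be composed from independence-preserving maps of bounded dimension acting between fits.

## 5. Conclusion

Under A3′, time reversal is the only obstruction to aligning the domains, and it occurs at every scale. Our classification does not cover *flat* components, for which $\gamma_i''$ lies in the span of the first derivatives. In particular it leaves open the case of exactly $n_s+1$ domains.

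## References

- Arbarello, Cornalba, Griffiths, Harris. *Geometry of Algebraic Curves I*, 1985.
- Bochnak, Coste, Roy. *Real Algebraic Geometry*, 1998.
- Conrad. *Grothendieck Duality and Base Change*, 2000.
- Gyotoku. The independence-preserving property and planar web geometry. arXiv:2607.20646, 2026.
- Gyotoku, Sasada, Wesołowski. Independence properties for tree beta models. arXiv:2609.15199, 2026.
- Henkin, Passare. Abelian differentials on singular varieties and variations on a theorem of Lie–Griffiths. *Invent. Math.*, 1999.
- Hyvärinen, Sasaki, Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS, 2019.
- Khemakhem, Kingma, Monti, Hyvärinen. Variational autoencoders and nonlinear ICA. AISTATS, 2020.
- Kołodziejek, Letac, Piccioni, Wesołowski. Probability laws associated to the independence preserving quadrirational Yang–Baxter maps. arXiv:2501.17007, 2025.
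- Kong et al. Partial identifiability for domain adaptation. ICML, 2022; arXiv:2306.06510.
- Koudou, Vallois. Independence properties of the Matsumoto–Yor type. *Bernoulli*, 2012.
- Li et al. Subspace identification for multi-source domain adaptation. arXiv:2310.04723, 2023.
- Lukacs. A characterization of the gamma distribution. *Ann. Math. Statist.*, 1955.
- Matsumoto, Yor. An analogue of Pitman's $2M-X$ theorem for exponential Wiener functionals II. *Nagoya Math. J.*, 2001.
- Morgenstern. Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$. *J. Combin. Theory B*, 1994.
- Ng et al. A general representation-based approach to multi-source domain adaptation. arXiv:2604.23790, 2026.
- Orenshtein, Sabot. Random walks in random hypergeometric environment. *Electron. J. Probab.*, 2020.
- Pereira, Pirio. *An Invitation to Web Geometry*, 2015.
- Sabot. Random walks in random Dirichlet environment are transient in dimension $d\ge3$. *Probab. Theory Relat. Fields*, 2011.
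- Sasada, Uozumi. Yang–Baxter maps and independence preserving property. arXiv:2212.00963, 2022.

## A. Appendix

### A.1 Proof that every network occurs

**Lemma 1.** *(a) The map $\rho$ sends $\prod dt_k/t_k$ to a constant multiple of $\prod ds_k/s_k$. Hence it sends $p_{\alpha,\beta}$ to $\hat p_{\alpha,\beta}$.*

*(b) Modulo constants, the functions $F_\alpha,R_A$ span a space of dimension $r+1$. Any network laws whose log-likelihood ratios span this space satisfy A3′.*

*Proof.* (a) Let $\mathcal W$ be the affine space of arrays $(\log w_a)$ satisfying (1). For $w\in\mathcal W$ and $d\in\mathbb R^{\text{hubs}}$, let $G$ be the matrix with off-diagonal entries $\sum_{a:x\to y}w_a$ and diagonal entries $-1$ at gates and $-d_A$ at hubs. Let $\Lambda$ be its Perron root.

The gauge changes $w_a\mapsto w_ae^{\phi_y-\phi_x}$ are translations of $\mathcal W$ that preserve $\Lambda$. So the measure $\delta(\Lambda)\,d\log w\,dd$ descends to the gauge orbits in $\{\Lambda=0\}$. By Perron–Frobenius, each orbit contains exactly one point with zero row sums, $w=M(t)$. It also contains exactly one with zero column sums, $w=\hat M(\rho(t))$.

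Every $w$ arises from a unique $M(t)$ by rescaling the rows of the gates. So $(\log t,b)$ are coordinates, where $b$ is the vector of row sums of $G$. By Table 1 their Jacobian at $b=0$ is constant. At $b=0$ we have $d\Lambda=\pi\cdot db$, and the gauge direction $\phi$ moves $b$ by $G\phi$.

The map $(\phi\bmod\mathbf 1,\lambda)\mapsto G\phi+\lambda\mathbf 1$ has determinant $\pm\tau$, where $\tau$ is the product of the nonzero eigenvalues of $-G$. The quotient measure is therefore proportional to $\tau\prod dt_k/t_k$. The same computation with columns gives $\tau\prod ds_k/s_k$. The factor $\tau$ is the same because the two matrices are similar.

(b) Suppose all $F_\alpha$ and $R_A$ are stationary in some direction. Then the variation of $\log M_a$ has the form $\phi_y-\phi_x$, and all total rates are stationary. So $\phi$ is harmonic for an irreducible chain, hence constant, and the direction is zero. Thus the $\gamma_k'$ are independent.

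Given $t^0$, take $\alpha_a=\pi_xM_a(t^0)$ and $\beta_A=\pi_A$. Up to a constant,
$$F_\alpha-\sum_A\beta_AR_A=\sum_{a:x\to y}\pi_x\big(M_a(t^0)\log M_a-M_a\big).$$
At $t^0$ this has zero gradient and a negative second derivative in each $t_k$. This proves A3′, and shows that the dimension is at least $r+1$.

Finally, $F_\alpha$ and $R_A$ are affine functions on the gauge quotient of $\mathcal W\times\mathbb R^{\text{hubs}}$. That space has dimension $(r+\#\text{gates})+\#\text{hubs}-(\#\text{states}-1)=r+1$. ∎

The converse in Theorem 1 follows by choosing $r+2$ positive parameter vectors in general position and letting each $f_u$ be the component-wise quantile map.

### A.2 Proof of the classification

We use four published facts.

- **F1** (Bochnak et al., Proposition 8.1.8). A $C^\infty$ function of one real variable that satisfies a nonzero polynomial equation is analytic.
- **F2** (Rosenlicht; Conrad, §5.2). Let $C$ be a reduced complex projective curve. The sections of its dualizing sheaf $\omega_C$ near a point $A$ are the meromorphic forms $\eta$ on the branches with $\sum\operatorname{Res}_A(\varphi\eta)=0$ for all $\varphi\in\mathcal O_{C,A}$. Also $h^0(\omega_C)=h^1(\mathcal O_C)$ and $\chi(\omega_C)=-\chi(\mathcal O_C)$. In particular, forms with simple poles and total residue zero are sections.
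- **F3** (Abel's theorem and its converse; Henkin and Passare; Pereira and Pirio, Chapters 3–4). A global section of $\omega_C$ has zero trace: its pullbacks through the points of a moving hyperplane section sum to zero. Conversely, let $N$ complex curve germs meet a hyperplane transversally at distinct points and carry nonzero holomorphic forms of zero trace. Then they lie on a curve $C$ of degree $N$, and the forms extend to a global section of $\omega_C$.
- **F4** (Arbarello et al., Chapter III, and biduality). The monodromy group of the hyperplane section of an irreducible complex curve is the full symmetric group. If the curve is not a line, its general tangent hyperplane has exactly one simple tangency, avoids any given finite set, and is transversal to any other given curve.

Steps 1–2 split $h$ into analytic blocks. Steps 3–5 attach a curve made of lines and conics to each block. Steps 6–7 determine its real structure, and Steps 8–9 read off the map.

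**Step 1. Removing the content.** Jacobians cancel in likelihood ratios, so
$$L:=\sum_i\gamma_i(z_i)=\sum_j\hat\gamma_j(\hat z_j).$$
The differential of $L$ has rank $n_s$. Its kernel consists of the true content directions and contains the estimated ones, so these coincide. Thus $\hat z_s=h(z_s)$ for a diffeomorphism $h$, which matches the laws in every domain. We now discard the content.

Let $k$ run over both the true indices $i$ and the estimated indices $j$. Give them signs $\varepsilon_i=1$ and $\varepsilon_j=-1$, coordinates $z_k\in I_k$, and curves $P_k=[\gamma_k']$ in projective space.

A *conormal* at $z$ is a covector $\nu$ that annihilates all $\gamma_k'$. Put $a_k=\nu\cdot\gamma_k''$. The Hessian of $\nu\cdot L$ at its critical point $z$ is
$$\sum_ia_i\,dz_i^2=\sum_ja_j\,dz_j^2. \tag{3}$$
For a general conormal all $a_i\ne0$, hence all $a_j\ne0$. So the fit also satisfies A3′, and each $P_k$ is an immersion. For nearby $\nu$, the equations $\nu\cdot\gamma_k'=0$ define $z_k(\nu)$, and $\nu\mapsto z(\nu)$ is a submersion.

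Call $i$ and $j$ *tied* at $z$ if $P_i=P_j$ there. Then $\partial/\partial z_i$ and $\partial/\partial z_j$ are parallel. By (3), so are $dz_i$ and $dz_j$.

**Step 2. Analytic blocks.** Fix any point and a general conormal $\nu_0$ there. Choose covectors $W,\theta$ that vanish on no $\gamma_k'$. Choose $X$ so that the functions $x_k=X\cdot\gamma_k'/W\cdot\gamma_k'$ separate the distinct points $P_k$.

For $\nu=\nu_0-aX-bW$, implicit differentiation gives $\partial_az_k=x_k\partial_bz_k$. Following Darboux, put
$$w_k=\varepsilon_k\partial_b(\theta\cdot\gamma_k),\qquad H_l=\sum_kx_k^lw_k .$$
Then $H_0=0$ and $\partial_aH_l=\partial_bH_{l+1}$, so $\partial_b^lH_l=0$.

Set $a=0$. Now $b$ is a local coordinate on every $I_k$, independent of $X$, and each $H_l$ is a polynomial in $b$. Their Hankel matrix has rank at most $2n_s$. Hence $\sum_kw_k/(x-x_k)$ is a rational function of $(x,b)$. Wherever $x_k$ differs from all the other $x_l$, it is a pole of this function with residue $w_k\neq0$.

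If $k$ is not tied at our point, F1 shows that $x_k$ and $w_k$ are analytic in $b$.

If $k$ is tied to $l$, then $x_k-x_l$ is everywhere either zero or a difference of two poles, so it is analytic by F1. If it vanishes identically for all $X$, then $P_k$ and $P_l$ are the same germ and the tie persists on a neighborhood. Otherwise its zeros are isolated for general $X$, and F1 again applies to $x_k$ and $w_k$.

Varying $\theta$, we obtain a dichotomy near each point. Either $k$ is tied throughout a neighborhood, or its ties are nowhere dense and $\gamma_k$ is analytic in $b$. By connectedness, the same alternative holds at all points.

Components that are always tied split off as blocks of the first kind. For the others, the coordinates $b$ are ratios of linear forms in $P_k$, so they define an analytic structure on $I_k$. The remaining part of $h$ is analytic, because it relates two analytic immersions $L$.

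Join $i$ to $j$ if $\partial z_j/\partial z_i\not\equiv0$. The connected components of this graph factor $h$ into blocks. Fix a block with $r\ge2$ true indices, and restrict all sums to it. Normalize the $\gamma_k$ to vanish at a common base point, so that $\sum\varepsilon_k\gamma_k=0$. Let $E$ be the span of their values.

Call a point *generic* if all the derivatives defining edges are nonzero there. At such a point the $2r$ points $P_k$ are distinct.

**Step 3. An algebraic curve.** At a generic point, a *relation* is a tuple of holomorphic germs $\varphi_k(z_k)$, modulo constants, whose sum is constant. If all of them vanish to order $l$, their leading coefficients satisfy $\sum c_k\,dz_k^l=0$.

- For $l=1$ the solutions have dimension $r$.
- For $l=2$, dividing by (3) gives an operator that is diagonal in both frames. It is scalar because the block is connected. So $c_k\propto\varepsilon_ka_k$.
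- For $l\ge3$, contract $l-2$ times with a vector $\xi$. Then $c_i\xi_i^{l-2}/a_i$ is independent of $i$ for every $\xi$, which forces $c=0$.

So the relations have dimension at most $r+1$. Since $\dim E\ge r+1$ by A3′, equality holds, and
$$\text{every relation is }(\varepsilon_k\,\theta\cdot\gamma_k)\text{ for some }\theta\in E^*_{\mathbb C}. \tag{4}$$

By F3, the germs $P_k$ lie on a curve $C\subset\mathbb P(E_{\mathbb C})$ of degree $2r$. The forms $\varepsilon_kd\gamma_k$ extend to an $E_{\mathbb C}$-valued section $\omega$ of $\omega_C$. Since $(\theta\cdot\omega)/(\theta'\cdot\omega)=\theta/\theta'$ on $C$, this section defines an injection $\mathcal O_C(1)\to\omega_C$. Its cokernel has length
$$\chi(\omega_C)-\chi(\mathcal O_C(1))=2\big(h^0(\omega_C)-h^0(\mathcal O_C)\big)-2r .$$
Abel's theorem and (4) give $h^0(\omega_C)\le r+1$, so this length is at most $0$. Therefore $C$ is connected, and $\theta\cdot\omega$ generates $\omega_C$ wherever $\theta\ne0$.

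**Step 4. Lines and conics.** Let $p_k$ be the density of $z_k$ in a fixed domain. Taking determinants in (3) turns the change of variables formula into
$$\sum_k\varepsilon_k\log p_k=\tfrac12\sum_k\varepsilon_k\log|a_k| . \tag{5}$$
This holds in any coordinates, and we use the algebraic coordinates $x_k$. The right side then has derivatives that are algebraic in $\nu$.

Differentiate (5) three times. The cubes $dx_k^3$ are independent by Step 3. So each $(\log p_k)'''$ is an affine combination of the first and second derivatives of the $\log p_l$, with algebraic coefficients. Along a general line of hyperplanes this is a linear system of ordinary differential equations. Hence $\log p_k$ is analytic near generic points. Moreover, it continues along every path in its irreducible component of $C$ that avoids some finite set $S$. Enlarge $S$ by the singular points of $C$ and the zeros and poles of the coordinate differentials and of $\omega$.

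Suppose an irreducible component carries two indices $k,l$ of the same sign. By F4, we can continue (5) through hyperplanes avoiding $S$ to a simply tangent hyperplane at which exactly these two points collide. The left side stays bounded. On the right, $a_k$ and $a_l$ tend to $0$ and the other $a$'s have finite nonzero limits. This is a contradiction.

Hence each component is a real line carrying one index, or a real conic carrying one true and one estimated index.

By F2, a generator of $\omega_C$ has no zero at a smooth point and has a pole on every branch at a singular point. So on a component of degree $d$, with projective coordinate $t$,
$$\omega=v(t)\,dt/Q(t).$$
Here $v$ parametrizes the component, and $Q$ is a binary form of degree $d+2$. Its roots, the *poles*, are the intersections with other components. By analyticity, $\varepsilon_kd\gamma_k$ is the pullback of $\omega$ on all of $I_k$.

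Orient the conormals continuously, and let $\Omega$ be the open connected cone they form. Each $a_k$ has constant sign on $\Omega$.

For $\nu\in\Omega$, the function $\nu\cdot\gamma_k'$ has exactly one zero in $I_k$. Indeed, all its zeros are simple by A3′. Move $z_k$ to an adjacent zero, keeping the other coordinates of the same model fixed. The conormal there is a multiple of $\nu$, and a positive one because the other $a_l$ keep their signs. Then $\nu\cdot\gamma_k''$ would have the same sign at two adjacent zeros, which is impossible.

Thus $P_k$ identifies $I_k$ with an open arc. The two arcs on a conic are disjoint, since an overlap would produce ties on an open set. All zeros of $\nu\in\Omega$ on $C$ lie in these arcs, so $\nu$ vanishes at no pole and at no endpoint of an arc.

**Step 5. The densities.** On each line place a real pole $A_k$ at $t=\infty$. Since $a_k=\varepsilon_k\nu\cdot v'(t_k)/Q(t_k)$, equation (5) becomes
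$$\sum_k\varepsilon_k\log\big(p_k|Q|^{1/2}\big)=\tfrac12\sum_k\varepsilon_k\log|\nu\cdot v'(t_k)| .$$
The two terms of a conic on the right cancel, because a quadratic has opposite derivatives at its two roots. A line contributes $\frac12\varepsilon_k\log|\nu\cdot A_k|$, and there are equally many lines of each sign.

For poles $t=t^*,t^{**}$ on one component,
$$\frac{\nu\cdot v(t^*)}{\nu\cdot v(t^{**})}=\prod_{k\text{ on it}}\frac{t^*-t_k}{t^{**}-t_k}.$$
Chaining such ratios through the connected curve $C$, we write the differential of the right side as $\sum\psi_k$. Each $\psi_k$ is a rational form on the $k$th component with at most simple poles, located at poles of $\omega$.

By (4), near generic points,
$$\varepsilon_k\,d\log(p_k|Q|^{1/2})=\psi_k+\theta\cdot\omega .$$
All but isolated points of $I_k$ occur in generic points, so smoothness extends one such formula to all of $I_k$. On a conic, $p_k|Q|^{1/2}$ is independent of the projective coordinate up to a constant. We conclude:
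$$\text{in any projective coordinate, }(\log p_k)'\text{ is rational, with pole order at finite points at most that of }\omega. \tag{6}$$

**Step 6. All $a_k$ have the same sign.** The set of $\theta$ with $\mathbb E e^{\theta\cdot L}<\infty$ is convex and contains the functionals given by the domains. These affinely span $E^*$, so the set has an interior point. Tilting by it preserves both product structures and (6). We may therefore assume that every $\mathbb Ee^{\theta\cdot\gamma_k}$ is finite near $\theta=0$.

For $\nu\in\Omega$ put
$$S_k(\nu)=\nu\cdot\gamma_k(z_k(\nu)),\qquad \xi_k=|\nu\cdot\gamma_k-S_k|,\qquad \Phi_k(\lambda)=\mathbb Ee^{\lambda\xi_k}.$$
We claim that $\Phi_k(\lambda)\sim c_k(-\lambda)^{-1/2}$ with $c_k>0$, uniformly as $|\lambda|\to\infty$ in $\operatorname{Re}\lambda\le0$.

Near $0$, the density of $\xi_k$ is $\xi^{-1/2}$ times a smooth positive function of $\xi^{1/2}$. Away from $0$, it is a sum of two terms $p_k/|\nu\cdot\gamma_k'|$, one from each side of the critical point. Their logarithmic derivatives in $\xi$ are bounded up to the endpoints, by (6) and because $\nu$ does not vanish there. So the density is a multiple of $\xi^{-1/2}e^{-\xi}$ plus an integrable function of bounded variation. The transform of the latter is $O(1/|\lambda|)$, which proves the claim.

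Let $J=\{k:a_k>0\}$. By (3) and Sylvester's law, $\sum_{k\in J}\varepsilon_k=0$. Independence in both models gives, near the imaginary axis,
$$N_\nu(\lambda):=\prod_{k\in J}\Phi_k(\lambda)^{\varepsilon_k}=\prod_{k\notin J}\Phi_k(-\lambda)^{-\varepsilon_k}.$$
The two expressions continue $N_\nu$ meromorphically to the left and right half-planes, with finite nonzero limits at infinity. So $N_\nu=\prod_q(1-u_q\lambda)^{m_q}$, with distinct nonzero $u_q$ and nonzero integers $m_q$.

Expand $\sum_{k\in J}\varepsilon_k\log\mathbb Ee^{\theta\cdot\gamma_k}$ into homogeneous polynomials $K_l(\theta)$, and put $\Delta=\sum_{k\in J}\varepsilon_kS_k$. Comparing Taylor coefficients gives
$$\sum_qm_qu_q^l=-lK_l(\nu)\quad(l\ge2),\qquad \sum_qm_qu_q=\Delta(\nu)-K_1(\nu).$$

One vector $(m_q)$ occurs for a set of $\nu$ of positive measure; fix it. For any complex $\nu$, the equations with $l\ge2$ have at most one solution $\sum m_q\delta_{u_q}$ with distinct nonzero atoms. Any solution satisfies $|u_q|\le C|\nu|$, because $|K_l(\nu)|\le(C|\nu|)^l$.

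By Chevalley's theorem, $\nu\mapsto\sum m_qu_q$ has a constructible graph, and its domain is Zariski dense. It therefore agrees with a rational function on a Zariski open set. That function is $O(|\nu|)$, so it is linear. By analyticity, $\Delta$ is linear on $\Omega$.

Thus $\nabla\Delta=\sum_{k\in J}\varepsilon_k\gamma_k$ is constant. Pairing with $\nu$ and applying the case $l=2$ of Step 3 shows that $J$ is empty or contains every index. Replacing $\Omega$ by $-\Omega$ if necessary, we have $a_k<0$ for all $k$.

**Step 7. The arcs.** Each $\nu\cdot\gamma_k$ now rises to its maximum $S_k$ and then falls. At an endpoint $e$ of $I_k$, define the drop $D_{k,e}(\nu)=S_k-\lim_e\nu\cdot\gamma_k$. It is infinite exactly when $e$ is a pole.

The upper limit of $\nu\cdot L$ outside compact sets is its maximum minus the smallest drop. This can be computed in either model. If some drop were finite, a true drop and an estimated drop would agree on an open set of $\nu$. Taking gradients would make $\gamma_i-\gamma_j$ constant on an open set, which is a tie. So every endpoint is a pole.

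On a conic, the formula for $a_k$ shows that $Q$ has the same sign on the two disjoint arcs. For a real quartic this leaves three patterns of root multiplicities:

- $(1,1,1,1)$, with two opposite arcs;
- $(2,1,1)$, with the two arcs adjacent to the double root;
- $(2,2)$.

All these poles are real. The poles of a line are then real too, since each lies on a conic or on another real line. So lines have pattern $(1,1,1)$, $(2,1)$ or $(3)$.

**Step 8. Gaussian blocks.** Fix $\nu\in\Omega$. Suppose some line has a triple pole at $A$, represented by a vector with $\nu\cdot A=1$. On each such line choose the coordinate so that $I_k=\mathbb R$ and $\gamma_k'=c_k-z_kA$.

For a linear form $\ell$ with $\ell(A)=0$, apply F2 to $(\ell/\nu)^2\,\nu\cdot\omega$. Only the triple poles contribute, and we get $\sum\varepsilon_k\ell(c_k)^2=0$. So the true and the estimated vectors $c_k$ span the same space modulo $A$.

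Since $z_k(\nu')=\nu'\cdot c_k/\nu'\cdot A$ for all $\nu'\in\Omega$, the corresponding true and estimated coordinates are affine functions of each other. They therefore exhaust the block.

The linear part of $h$ is orthogonal by (3), and the laws are Gaussian by (6). In each domain, $h$ conjugates one diagonal covariance matrix to another. Connectedness of the block makes them scalar. This is a block of the second kind.

**Step 9. Networks.** Otherwise all poles have order one or two. Suppose one branch at a singular point has a simple pole. The form with residues $1$ and $-1$ on this branch and a second one, and zero elsewhere, is a section of $\omega_C$. It is a unit multiple of the generator. So there are exactly two branches, both with simple poles. Call such a point a *gate*. At every other singular point all poles are double; call it a *hub*.

Call a gate an output of a component if $\nu\cdot\omega$ has positive residue there, and an input otherwise. By F2, each gate is once an output and once an input.

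At a simple endpoint of $I_k$ the residue has sign $\varepsilon_k$, because $\nu\cdot\gamma_k\to-\infty$. The third residue on a $(1,1,1)$ line has the opposite sign. So Step 7 yields exactly the seven cells:

- true and estimated $(1,1,1)$ lines are splits and merges;
- true and estimated $(2,1)$ lines are exits and entries;
- the three conics are crossings, passages and links.

On each cell, the residues of $\nu\cdot\omega$ are the net inflows of a strictly positive flow on its arrows. Together these flows form a positive circulation. Since $C$ is connected, the network is strongly connected.

We next choose $t$ on true arcs and $s$ on estimated arcs with two properties.

- Each nonconstant $M_a$ is a degree-one function with its zero at the head of $a$ and its pole at the tail. Each nonconstant $\hat M_a$ has these two points exchanged.
- As $z_k$ approaches a hub, $-\nu\cdot\gamma_k$ is asymptotic to that cell's rate out of the hub.

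For lines this is immediate. For conics, the following choices work, with $t$ extended over the whole conic:

| Cell | Positions of the poles | Estimated coordinate |
|---|---|---|
| link | $(B,A)=(0,\infty)$ | $s=-t$ |
| passage | $(f,e,A)=(0,-1,\infty)$ | $s=-1-t$ |
| crossing | $(f,f',e,e')=(0,\infty,-1,-\kappa)$ | $s=-\kappa\frac{t+1}{t+\kappa}$ |

In the first two rows, the second property determines $\kappa$ and, for a link, the scale of $t$.

For an arrow $a$, let $\eta_a$ be the form on its component with residue $1$ at the head and $-1$ at the tail. Its trace is $d\log M_a-d\log\hat M_a$. For a circulation $\alpha$, the form $\sum\alpha_a\eta_a$ is a section of $\omega_C$ by F2. So F3 gives $\hat F_\alpha\circ h=F_\alpha+c_\alpha$ for a constant $c_\alpha$.

For a hub $A$, take on each component through $A$ the exact form whose only pole is a double pole at $A$ with the same leading term as $\nu\cdot\omega$. Near $A$, this collection differs from $\nu\cdot\omega$ by simple poles of total residue zero, so it is a section. Its trace is $d\hat R_A-dR_A$. Hence $\hat R_A\circ h=R_A+c_A$.

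The bijection $\rho$ satisfies the same equations with zero constants. So the range of $R_A$ is invariant under translation by $c_A$. It is bounded below, so $c_A=0$. For $\alpha\ge0$, the function $F_\alpha-\sum_AR_A$ is bounded above, so likewise $c_\alpha=0$. Such $\alpha$ span all circulations.

Thus $\hat M(h(t))$ and $\hat M(\rho(t))$ have the same cycle products and the same total rates. They differ by a gauge given by a positive harmonic function, which must be constant. Therefore $h=\rho$.

Finally, Lemma 1(a) makes $(\varepsilon_k\log(t_kp_k))$ a relation, where $t_k$ denotes $t$ or $s$ as appropriate. By (4) and Lemma 1(b), it is a combination of the $F_\alpha$ and $R_A$. This gives the laws (2) and completes the proof. ∎

### A.3 Proof of the alignment theorem

Let $T_u=f_u\circ f_0^{-1}$. It is the unique component-wise increasing map from domain $0$ to domain $u$. The fit aligns correctly exactly when $h\circ T_u=\hat T_u\circ h$ for all $u$, and this can be checked block by block.

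It holds for single components. It holds for Gaussian blocks because $T_u(z)=\mu_u+(\sigma_u/\sigma_0)(z-\mu_0)$, and an orthogonal affine map carries this formula to the corresponding one for the fit.

Suppose it holds for a block of the third kind. Then the analytic map $T_u$ is component-wise in both coordinate systems, so it pulls relations back to relations. By (4),
$$\gamma_k\circ T_{u,k}=B_u\gamma_k+\text{const}$$
for an invertible linear map $B_u$.

Hence $T_{u,k}$ extends to a projective automorphism $\sigma$ of its line or conic, with $\sigma^*\omega=B_u\omega$. This automorphism permutes the real poles, preserves orientation, and fixes the endpoints of $I_k$. So it fixes every pole.

The identity $p_{k|0}=(p_{k|u}\circ\sigma)\,\sigma'$ now shows that $d\log p_{k|u}$ and $d\log p_{k|0}$ have equal residues at every pole. So $d\gamma_k$ has no residues.

However, the coordinates of $v$ span all polynomials of degree at most $d$, and $Q$ has at least two distinct roots. Some coordinate of $\omega=v\,dt/Q$ therefore has a nonzero residue. This contradiction proves Theorem 2. ∎

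*Proof of the Corollary.* Every true component in a block of the third kind is exceptional, by (2), (4) and Lemma 1(b). Such a block has at least two true components, so none exists and the fit aligns correctly.

The conditional law $p_{y|\tilde z_s}$ is shared by all domains, so one source determines it. If $n_c=1$, then for each $z_s$ the map $z_c\mapsto\hat z_c$ is a monotone transport between two fixed laws. Its orientation is constant by continuity, so it does not depend on $z_s$. Thus for $n_c\le1$ the same argument applies to $p_{y|z_c,\tilde z_s}$. ∎

Gaussian components satisfying A3′ are not exceptional, for the following reason. Their log-likelihood ratios span $z$ and $z^2$, so the family would have two parameters and be beta prime or gamma. The ratio of the derivatives of two such statistics is a Möbius function of both $z$ and $t$. Then $\log t$ could not be a polynomial in $z$.

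### A.4 Proof of the lower bounds

**(a)** Use a link between $A$ and $B$ with $\kappa=1$, an exit $A\to f$, and an entry $f\to B$. Its time reversal is the Matsumoto–Yor map
$$s_1=t_1+t_2,\qquad s_2=\frac1{t_1}-\frac1{t_1+t_2},$$
and its laws are
$$p(t)\propto(t_2/t_1)^{\alpha}\,e^{-\beta_A(t_1+t_2)-\beta_B/t_1}\,(t_1t_2)^{-1}.$$

Give the sources the parameters $(\alpha,\beta_A,\beta_B)=(1,b,1/b)$, using at least three values of $b$, with $b=1$ in domain $0$. Give the target the parameters $(2,1,1)$. These affinely span $\mathbb R^3$. By Lemma 1, A3′ holds and the four derivative vectors have rank $3$.

Add $n_s-2$ Gaussian components that the fit leaves unchanged. For each of them add two sources with $b=1$, one changing only its mean and one changing only its variance. This gives rank $2n_s-1$ with $2n_s$ domains. Further sources can use new values of $b$.

The source transports $t\mapsto t/b$ and $(s_1,s_2)\mapsto(s_1/b,\,bs_2)$ are conjugate under $\rho$. By Theorem 2, the target transports $T$ and $\hat T$ are not. So
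$$\Psi=\rho^{-1}\circ\hat T^{-1}\circ\rho\circ T$$
is an analytic diffeomorphism other than the identity, and its fixed points form a null set.

Partition the remaining points into countably many Borel sets, each disjoint from its image under $\Psi$. Color these sets in turn. Give each point the least color in $\{1,2,3\}$ not already used by its image or its preimage. The resulting Borel coloring $\ell$ satisfies $\ell\circ\Psi\ne\ell$ almost everywhere.

Take $f_0$ and $\hat f_0$ to be identities. Let the true label be $\ell$ of the high-level invariant pair, and let the fit use $\ell\circ\rho^{-1}$. The two labels agree in every source. At the target point $T(t)$ they are $\ell(t)$ and $\ell(\Psi(t))$, which differ almost surely. ∎

**(b)** Morgenstern (1994) gives infinitely many connected $4$-regular graphs on $r$ vertices with girth at least $c_1\log r$ and edge expansion at least $c_2$, for absolute constants $c_1,c_2>0$.

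Orient such a graph along an Euler tour. Make each edge a gate and each vertex a crossing with $\kappa=2$. This is a network with $n_s=r$. Choose $r+2$ domains as in Lemma 1.

A circulation induces a conserved flow on the edges of the graph, and every conserved flow arises in this way. At vertex $k$,
$$\partial_{t_k}F_\alpha=\frac{q_k(t_k)}{t_k(t_k+1)(t_k+2)},$$
where $q_k$ has degree at most two. The polynomial $q_k$ and the four incident edge flows determine each other. Each of these flows is a nonzero multiple of the value of $q_k$ at one of $0,-1,-2,\infty$, where the value at $\infty$ is the coefficient of $t^2$.

Consequently, given the flow on one incident edge, we can prescribe the value and the derivative of $q_k$ at any $t_k>0$. A set $U$ of components satisfies A3 if these two numbers can be prescribed simultaneously for all $k\in U$.

Let $U'\supseteq U$ be the complement of the largest connected component left after deleting $U$. Expansion gives $|U'|\le(1+4/c_2)|U|$. For $|U|\le c\log r$ with $c$ small, this is less than the girth, so $U'$ induces a forest.

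Prescribe the $q_k$ on each tree from its root outwards. Each vertex inherits at most one edge flow, so this is possible. The net flow into the complement of $U'$ is zero, and that complement is connected. The flow therefore extends to the whole graph. This proves A3 on $U$. The same argument shows that each $q_k$ ranges over all polynomials of degree at most two.

It remains to show that the fit $h=\rho$ recovers no component. If $s_j$ were a function of $t_i$ alone, the indices would be tied, so the conics of cells $i$ and $j$ would share an arc. For $i\ne j$ and large $r$, this puts four vectors that are independent by A3 in a three-dimensional space. For $i=j$, it is impossible because the conic is parametrized injectively and its two arcs are disjoint.

So $h$ has no block of the first kind. Its components are not Gaussian, so by Theorem 2 the fit does not align correctly. ∎
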